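\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\title{\bf Subdata Selection for Prediction:\\ Approximation Thresholds for Size and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only some data points are labeled, the other labels must be predicted. We ask for the smallest subdata that keeps the prediction variance at every unlabeled point within a given tolerance. Let $n^*$ be its size. For any model with $p$ parameters and known information matrices, and any $0<\alpha\le1$, we give a polynomial time algorithm that selects at most $(1+\alpha)n^*+4\sqrt{n^*p}+4p$ points and exceeds the tolerances by a factor of at most $1+\ln(1/\alpha)$. When $n^*$ is much larger than $p$, about $2n^*$ points therefore meet every tolerance. We prove lower bounds at both ends of this trade-off. A size factor below $2$ would yield a factor below $2$ for vertex cover, which is NP-hard under the Unique Games Conjecture. If the tolerances may differ between points, the variance factor $\ln(1/\alpha)-1$ is NP-hard for every fixed $\alpha\le e^{-2}$. For a prescribed size $n$, we prove that it is NP-hard to guarantee any fixed efficiency above $3/4$ for the largest prediction variance at an unlabeled point, while an exchange algorithm comes arbitrarily close to $3/4-p/n$. The lower bounds hold for linear regression with growing $p$, even if the subdata size exceeds any fixed power of $p$.
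\end{abstract}

\section{Introduction}

Labels are often much more expensive than features. One then labels a subset of the $N$ available points, called subdata, and fits a model to it. In the information-based approach, the subset is chosen by optimizing a function of its Fisher information matrix \citep{WYS}.

For parameter estimation this can be done almost perfectly. \citet{Yang} relax the selection of $n$ points to a convex problem over bounded approximate designs, and their rounded solutions generally have efficiencies above $99.99\%$ in simulations. For linear regression with $p$ parameters, rounding methods are known whose efficiency tends to one as $n/p$ grows, uniformly over all datasets \citep{AZ,LZa}.

\citet{Yang} name three challenges: assessing given subdata, deciding which size gives acceptable results, and choosing the points. Their method addresses the first and the third, and they list prediction among the questions that remain open. We study all three for prediction. In the basic version of our problem, subdata is acceptable if every point is either labeled or predicted with a variance that does not exceed its tolerance.

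Minimax prediction in a finite population was connected to optimal design by \citet{Wynn}. Two kinds of algorithmic guarantee are closest to ours. Exchange algorithms bound the variance at every unlabeled point by about $p/(n-p+1)$ times the error variance \citep{BMV}. This bound is the same for all datasets, and it can be far above the best value for the data at hand. Covering algorithms compare with the best subset for the given data, but they lose a logarithmic factor in the size and require the reduction in variance to be submodular \citep{Krause,Bog}. To our knowledge, no constant factor for the size was known when the tolerances have to be met exactly.

Write $n^*$ for the smallest acceptable size. We obtain three results.
\begin{enumerate}
\item For any model with known information matrices, acceptable subdata of size at most $2n^*+4\sqrt{n^*p}+4p$ can be found in polynomial time. Improving the factor $2$ is at least as hard as improving it for vertex cover (Theorems~\ref{thm:vc} and~\ref{thm:main}).
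\item The term $2n^*$ can be lowered to $(1+\alpha)n^*$ if the tolerances are multiplied by $\ln(1/\alpha)+1$. For individual tolerances and fixed $\alpha\le e^{-2}$, the multiplier $\ln(1/\alpha)-1$ is NP-hard (Theorems~\ref{thm:main} and~\ref{thm:log}).
\item If $n$ is prescribed and the largest variance at an unlabeled point is to be minimized, the best efficiency that can be guaranteed in polynomial time tends to $3/4$ as $n/p\to\infty$, unless $\mathrm P=\mathrm{NP}$ (Theorems~\ref{thm:exchange} and~\ref{thm:34}).
\end{enumerate}
The lower bounds use linear regression with growing $p$, and they remain valid when the subdata size exceeds any fixed power of $p$. A large ratio $n/p$ thus makes nearly optimal selection tractable for estimation, but not for minimax prediction of the missing labels.

Section~\ref{sec:prelim} formulates the problem and states the first lower bound. Section~\ref{sec:method} develops the algorithm, Section~\ref{sec:limits} compares it with arbitrary polynomial time methods, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendix.

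\section{Preliminaries}\label{sec:prelim}

The observations are independent, and point $i$ has a known positive semidefinite $p\times p$ information matrix $I_i$ of any rank. For a nonlinear model, these matrices are evaluated at a given parameter value. For weights $w\in\mathbb R_+^N$ and subdata $S\subseteq\{1,\dots,N\}$, write
\[
|w|=\sum_i w_i,\qquad M(w)=\sum_i w_iI_i,\qquad M_S=\sum_{i\in S}I_i .
\]
A vector $w\in[0,1]^N$ with $|w|=n$ is $n$ times a bounded approximate design in the sense of \citet{Yang}.

A \emph{requirement} is a triple $(B,g,i)$, where $B$ is positive semidefinite, $g>0$ is a tolerance and $i\in\{0,1,\dots,N\}$. A finite list of requirements is given. For $\rho\ge1$, we call $S$ \emph{$\rho$-acceptable} if $M_S$ is nonsingular and
\begin{equation}\label{eq:acc}
\tr(BM_S^{-1})\le\rho g\qquad\text{for every requirement $(B,g,i)$ with } i\notin S.
\end{equation}
\emph{Acceptable} means $1$-acceptable. We assume that the full data is acceptable, and $n^*$ denotes the smallest size of acceptable subdata. All inputs are rational, and running times refer to their binary length.

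A requirement with $i=0$ is always in force. It can bound the $A$-criterion for all or some of the parameters, or the prediction variance at a point outside the data. A requirement with $i\ge1$ is waived once point $i$ is labeled.

By \emph{linear regression} we mean the case $I_i=x_ix_i^T$, with one requirement $(x_ix_i^T,g_i,i)$ for each point. If the error variance is $\sigma^2$, the fitted value at $x_i$ has variance $\sigma^2x_i^TM_S^{-1}x_i$. This is the part of the error in predicting a missing label that depends on the subdata. The tolerances are \emph{common} if all $g_i$ are equal, and \emph{individual} if they may differ.

\begin{remark}\label{rem:gap}
The direct relaxation of (\ref{eq:acc}) asks that $(1-w_i)x_i^TM(w)^{-1}x_i\le g_i$. It says little about $n^*$. Take $p=1$, one point $x=m$, another $m$ points $x=1$, and the common tolerance $1/(m^2+m)$. Only the full data is acceptable, so $n^*=m+1$. The relaxation is satisfied by weight $1$ on the first point and $1/(m+1)$ on each of the others, a total below $2$.
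\end{remark}

A vertex cover of a graph is a set of vertices that meets every edge. The first theorem shows that our problem is at least as hard to approximate as finding a smallest vertex cover.

\begin{theorem}\label{thm:vc}
Fix $c\ge1$ and an integer $\nu\ge1$. Suppose that a polynomial time algorithm returns acceptable subdata of size at most $cn^*$ for linear regression with a common tolerance, whenever $n^*\ge p^\nu$. Then, for every $\epsilon>0$, minimum vertex cover can be approximated within $c+\epsilon$ in polynomial time.
\end{theorem}

Approximating vertex cover within a fixed factor below $\sqrt2$ is NP-hard \citep{KMS}. Under the Unique Games Conjecture the same holds for every factor below $2$ \citep{KR}, and a recent preprint states this conclusion without the conjecture \citep{OpenAI}. Theorem~\ref{thm:vc} transfers each of these bounds to the subdata size. We therefore aim for the factor $2$.

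\section{The proposed method}\label{sec:method}

Remark~\ref{rem:gap} shows that a stronger relaxation is needed. We use the convex hull of the indicator vectors $\mathbf 1_T$ of all acceptable sets $T$, although we cannot describe it explicitly. Given a trial vector $z$, the method either separates $z$ from this hull or converts $z$ into subdata. This strategy, and the idea of a cut that treats the heavily weighted points as already selected, come from the knapsack cover inequalities of \citet{Carr}.

\subsection{A separation lemma for bounded approximate designs}

For $z\in\mathbb R_+^N$ and $0<\theta<1$, put $z_0=0$ and define
\begin{equation}\label{eq:u}
u_j=\begin{cases}1,&z_j>\theta,\\ \min\{1,z_j/(1-\theta)\},&z_j\le\theta.\end{cases}
\end{equation}
To motivate this choice, suppose that $z$ lists the inclusion probabilities of a random acceptable set. If $z_i\le\theta$, point $i$ is unlabeled with probability at least $1-\theta$. Conditionally on that event its requirements hold, and point $j$ is included with probability at most $u_j$. By convexity, $u$ satisfies the requirements of point $i$. The next lemma makes this argument algorithmic.

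\begin{lemma}\label{lem:cut}
For rational $z\in\mathbb R_+^N$ and $\theta\in(0,1)$, one can in polynomial time either
\begin{itemize}
\item[(a)] verify that $M(u)$ is nonsingular and that $\tr(BM(u)^{-1})\le g$ for every requirement $(B,g,i)$ with $z_i\le\theta$; or
\item[(b)] find $a\in\mathbb R_+^N$ and $r>0$ such that $a^Tz<r\le a^T\mathbf 1_T$ for every acceptable $T$.
\end{itemize}
\end{lemma}

If the tolerances may be exceeded by a factor $\rho$, we can reduce the weights of the points that need not be labeled. Define
\begin{equation}\label{eq:y}
y_j=\begin{cases}1,&z_j>\theta,\\ u_j/\rho,&z_j\le\theta.\end{cases}
\end{equation}
A good threshold is found by averaging, as in prize-collecting problems \citep[Section~5.7]{WS}.

\begin{lemma}\label{lem:threshold}
Let $\alpha\in(0,1]$ and $\rho\ge1+\ln(1/\alpha)$ be rational. For rational $z\in\mathbb R_+^N$, one can find in polynomial time a rational $\theta\in(0,1)$ for which $|y|\le(1+\alpha)|z|$.
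\end{lemma}

\subsection{Subdata that dominates a bounded approximate design}

The conversion of $y$ to subdata must keep every point of weight one, and it must lose no information in any direction. For matrices of rank one, \citet[Theorem~1.8]{LZb} obtain such domination by a randomized algorithm, building on \citet{BSS} and \citet{AZ}. We use a deterministic version for arbitrary rank, which has a short proof by a logarithmic barrier.

\begin{lemma}\label{lem:round}
Let $y\in[0,1]^N$ be rational, with $m=|y|>0$. One can find in polynomial time a set $S\supseteq\{j:y_j=1\}$ such that
\[
M_S\succeq M(y)\qquad\text{and}\qquad |S|\le m+2\sqrt{2mp}+3p .
\]
\end{lemma}

\subsection{The main algorithm}

Let $\mathcal K_n$ consist of the vectors $z$ with $|z|\le n+1/4$ that are coordinatewise at least some convex combination of indicator vectors of acceptable sets. Algorithm~\ref{alg:main} applies the ellipsoid method to this convex set. It may stop at a vector outside $\mathcal K_n$, which does no harm because only case (a) of Lemma~\ref{lem:cut} is used afterwards.

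\begin{algorithm}[H]
\caption{Selection of $\rho$-acceptable subdata}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: $I_1,\dots,I_N$; the requirements; $\alpha$ and $\rho$
\For{$n=1,\dots,N$}
\State Start the ellipsoid method for $\mathcal K_n$ from the ball of radius $N+1$ about $0$
\While{the ellipsoid has volume at least $4^{-N}/N!$}
\State Let $z$ be its center
\If{$z$ violates $z\ge0$ or $|z|\le n+1/4$}
\State Cut with a violated inequality
\Else
\State Choose $\theta$ by Lemma~\ref{lem:threshold} and apply Lemma~\ref{lem:cut}
\State In case (a), round $y$ by Lemma~\ref{lem:round} and \textbf{return} $S$ and $n_0=n$
\State In case (b), cut with the inequality that was found
\EndIf
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$ and $\rho\ge1+\ln(1/\alpha)$ be rational. For any information matrices and requirements for which the full data is acceptable, Algorithm~\ref{alg:main} runs in deterministic polynomial time. It returns an integer $n_0\le n^*$ and $\rho$-acceptable subdata $S$ with
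\[
|S|\le(1+\alpha)n_0+4\sqrt{n_0p}+4p .
\]
In particular, for $\alpha=\rho=1$ the subdata is acceptable and
\[
n_0\le n^*\le|S|\le2n_0+4\sqrt{n_0p}+4p .
\]
\end{theorem}

\begin{remark}
For information matrices of rank one, $n^*\ge p$, so the algorithm finds acceptable subdata of size at most $10n^*$ on every instance. For arbitrary rank some additive term is necessary. With diagonal zero-one matrices, making $M_S$ nonsingular is the set cover problem, which has no constant factor approximation unless $\mathrm P=\mathrm{NP}$ \citep[see][]{Feige}.
\end{remark}

\section{Limits and comparisons}\label{sec:limits}

Theorems~\ref{thm:vc} and~\ref{thm:main} meet at $\alpha=1$. As $\alpha$ decreases, the variance factor in Theorem~\ref{thm:main} grows logarithmically. The next theorem shows that this growth is unavoidable, including its leading constant.

\begin{theorem}\label{thm:log}
Fix an integer $\nu\ge1$ and rationals $\alpha\in(0,1)$ and $\rho$ with
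\[
1\le\rho\le\ln(1/\alpha)-1 .
\]
Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm returns $\rho$-acceptable subdata of size at most $(1+\alpha)n^*$ for all instances of linear regression with individual tolerances and $n^*\ge p^\nu$.
\end{theorem}

In particular, with individual tolerances and no extra points, no constant variance factor can be guaranteed. The situation is different when all points are treated alike. Define
\[
d_i(S)=\tr(M_S^{-1}I_i),\qquad G(S)=\max_{i\notin S}d_i(S),\qquad G_n^*=\min_{|T|=n}G(T),
\]
with $G(S)=\infty$ if $M_S$ is singular. The efficiency of subdata $S$ of size $n$ is $G_n^*/G(S)$.

The equivalence theorem of \citet{KW} suggests using $D$-optimality for this criterion. Start from any $S$ of size $n$ with $M_S$ nonsingular, and put $\mu(S)=\min_{i\in S}d_i(S)$. As long as
\begin{equation}\label{eq:swap}
(1-\mu(S))(1+G(S))>1+\eta G(S),
\end{equation}
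exchange a point of $S$ that attains $\mu(S)$ for a point outside $S$ that attains $G(S)$. This is the IBOSS++ step of \citet{Yang} under $D$-optimality, with a stopping rule in place of a fixed number of steps.

\begin{theorem}\label{thm:exchange}
Let $p\le n<N$, let $\sum_iI_i$ be nonsingular, and let $\eta\in(0,1)$ be rational. The exchange procedure stops in time polynomial in the input length and $1/\eta$, and its output satisfies
\[
\Big(\frac34-\frac pn-\eta\Big)G(S)\le G_n^*\le G(S).
\]
\end{theorem}

The proof is a short calculation. It rests on the inequality $a(b-a)\le b^2/4$, which also underlies the ratio $4/3$ for selfish routing \citep{RT}. The procedure optimizes an estimation criterion, so one might expect a method designed for $G$ to have a better guarantee. The last theorem rules this out.

\begin{theorem}\label{thm:34}
Fix a rational $\epsilon\in(0,1/4)$ and an integer $\nu\ge1$. There is an $\eta>0$ for which the following problem is NP-hard. Given linear regression data, an integer $n\ge p^\nu$ and a number $g>0$, distinguish between the cases
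\begin{itemize}
\item[(I)] $G_n^*\le(3/4+\epsilon)g$;
\item[(II)] $G(S)>g$ for every $S$ with $|S|\le(1+\eta)n$.
\end{itemize}
Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial time method guarantees efficiency $3/4+\epsilon$, even for $n\ge p^\nu$.
\end{theorem}

Theorem~\ref{thm:34} also limits the assessment of subdata. For estimation, \citet{Yang} enclose the optimal criterion value between two computable numbers that nearly coincide in their examples. For $G$, Theorem~\ref{thm:exchange} gives an enclosure whose endpoints have a ratio close to $3/4$ when $n/p$ is large. By Theorem~\ref{thm:34}, guaranteeing any larger fixed ratio is NP-hard.

\section{Discussion}\label{sec:disc}

Labeling a point adds information, and it also removes that point from the set that has to be predicted. The second effect destroys convexity, and the resulting difficulty does not disappear when the subdata is large relative to $p$. For large subdata, the worst-case cost of polynomial time selection is a factor $2$ in size, subject to the hardness of vertex cover, or a factor $4/3$ in the largest prediction variance at a prescribed size.

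Several questions remain. First, Theorem~\ref{thm:vc} requires the tolerance to be met exactly, and the bounds in Theorems~\ref{thm:main} and~\ref{thm:log} differ by an additive constant. We have not determined the exact trade-off for intermediate values of $\alpha$, for either individual or common tolerances. Second, our lower bounds concern worst-case data with growing $p$. They make no claim about fixed $p$ or random features. Third, the information matrices are assumed known, so for nonlinear models the results are local in the parameter. Finally, Algorithm~\ref{alg:main} relies on the ellipsoid method, and we have not studied it numerically. The inequalities of Lemma~\ref{lem:cut} could also be used in an ordinary cutting plane code.

\appendix
\section{Technical appendices}

Auxiliary symbols are local to each proof, and $e_j$ denotes a coordinate vector. We use three standard facts about a positive definite matrix $M$. For symmetric $H$, expanding $(M^{-1}-H)M(M^{-1}-H)\succeq0$ gives
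\begin{equation}\label{eq:tangent}
M^{-1}\succeq2H-HMH .
\end{equation}
Next, $(M^{-1})_{jj}\ge1/M_{jj}$. Finally, if $A\succeq0$ and $a=\tr(M^{-1}A)$, then
\begin{equation}\label{eq:det}
\det(M+A)\ge(1+a)\det M,\qquad \det(M-A)\ge(1-a)\det M,
\end{equation}
where the second inequality is for $a<1$, in which case $M-A\succ0$.

\subsection{Proof of Theorem~\ref{thm:vc}}

\emph{A layered graph.} Take a graph with at least one edge, and let $\tau\ge1$ be the size of its smallest vertex cover. Fix an integer $k\ge2$. Form a graph $\mathcal H$ with $k$ copies of each vertex, one in each of $k$ layers. Join two copies if they lie in different layers and their originals are adjacent. Let $h\ge4$ be the number of vertices of $\mathcal H$.

The graph $\mathcal H$ has a cover of size $k\tau$. Conversely, let $W$ cover $\mathcal H$. Two adjacent original vertices cannot both have two copies outside $W$. Hence the vertices with at least $k-1$ copies in $W$ cover the original graph, and there are at most $|W|/(k-1)$ of them.

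\emph{The data.} Put $Q=hk$, $Z=hQ^{2k}$ and $L=4Z^2$. For a vertex $v$ in layer $t$, let $a_v=Q^t$. Let $P(v)$ be the set of its neighbors in higher layers, and put
\[
r_v=\sum_{u\in P(v)}a_u^2a_v^2\le Z^2 .
\]
There is one coordinate for each edge of $\mathcal H$ and one for each pair $(v,l)$ with $1\le l\le L$. Let $p$ be the number of coordinates. Put $R=2Lp^\nu$, and let $\beta$ be the smallest perfect square that is at least $8Z^3h^2R$.

The data contain one \emph{anchor} $\sqrt\beta\,e_j$ for each coordinate $j$. For each $v$ they also contain a \emph{group} of $R$ points, namely $R/L$ copies of each vector
\[
x_{v,l}=a_v\sum_{\text{edges }f\ni v}e_f+s_ve_{(v,l)},\qquad l=1,\dots,L .
\]
The rational number $s_v$ is found by bisection so that
\begin{equation}\label{eq:norm}
Z+R(r_v-1)/\beta\le\|x_{v,l}\|^2\le Z+Rr_v/\beta .
\end{equation}
This is possible because the first summand of $x_{v,l}$ has squared norm at most $Z-Q^{2k}$. Note that $\|x_{v,l}\|^2\le2Z$. The common tolerance is $g=Z/\beta+R/\beta^2$. For fixed $k$ and $\nu$, the construction takes polynomial time.

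\emph{The variances.} Given $S$, let $f_v$ be the selected fraction of group $v$, and let $X$ be the information matrix of the selected group points. Then $\|X\|\le2ZhR$. For $x=x_{v,l}$, expanding the inverse gives
\begin{equation}\label{eq:expand}
0\le x^T(\beta I+X)^{-1}x-\Big(\frac{\|x\|^2}{\beta}-\frac{x^TXx}{\beta^2}\Big)\le\frac{2Z(2ZhR)^2}{\beta^3}\le\frac R{\beta^2}.
\end{equation}
The inner product of $x$ with a point of another group $u$ is $a_ua_v$ if $u$ and $v$ are adjacent, and zero otherwise. Neighbors in lower layers therefore contribute at most $Rha_v^4$ to $x^TXx$. Group $v$ itself contributes at most $Rh^2a_v^4+(R/L)(2Z)^2=Rh^2a_v^4+R$. Thus
\begin{equation}\label{eq:effect}
0\le\frac{x^TXx}{R}-\sum_{u\in P(v)}f_ua_u^2a_v^2\le(h^2+h+1)a_v^4 .
\end{equation}

\emph{From a cover to subdata.} Select all anchors and the groups of a cover of $\mathcal H$. If group $v$ is not selected, all its neighbors are, so $x^TXx\ge Rr_v$. By (\ref{eq:norm}) and (\ref{eq:expand}), its points have variance at most $g$. Hence
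\[
n^*\le p+Rk\tau\le R(k+1)\tau .
\]

\emph{From subdata to a cover.} Let $S$ be acceptable, and let $x$ be an unselected point of group $v$. Since $M_S\preceq\beta I+X$, (\ref{eq:norm}) and (\ref{eq:expand}) give $x^TXx/R\ge r_v-2$. By (\ref{eq:effect}),
\[
\sum_{u\in P(v)}(1-f_u)a_u^2a_v^2\le(h^2+h+3)a_v^4\le2h^2a_v^4 .
\]
Every $u\in P(v)$ has $a_u\ge Qa_v$, and so $1-f_u\le2/k^2\le1/k$. It follows that $W=\{v:f_v\ge1-1/k\}$ covers $\mathcal H$. Moreover $|S|\ge R(1-1/k)|W|$, which shows in particular that $n^*\ge R/2\ge p^\nu$.

If $|S|\le cn^*$, we obtain a cover of the original graph of size at most
\[
\frac{|W|}{k-1}\le\frac{k|S|}{R(k-1)^2}\le c\,\frac{k(k+1)}{(k-1)^2}\,\tau .
\]
For a large enough constant $k$, this is at most $(c+\epsilon)\tau$. \qed

\subsection{Proofs of Lemmas~\ref{lem:cut}--\ref{lem:round} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
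If $M(u)$ is singular, the matrices $I_j$ with $z_j>0$ have a common null vector. Every acceptable set then contains a point with $z_j=0$. Take $r=1$ and let $a$ be the indicator vector of these points.

Otherwise put $H=M(u)^{-1}$. If (a) fails, some requirement $(B,g,i)$ has $z_i\le\theta$ and $d=\tr(BH)>g$. Let $c_j=\tr(HBHI_j)\ge0$, so that $\sum_ju_jc_j=d$. Let $F=\{j:u_j=1\}$, and with $e_0=0$ define
\[
r=d-g+\sum_{j\notin F}u_jc_j>0,\qquad a=re_i+\sum_{j\notin F}c_je_j .
\]
Let $T$ be acceptable. If $i\in T$, then $a^T\mathbf 1_T\ge r$. If $i\notin T$, then (\ref{eq:tangent}) gives $g\ge\tr(BM_T^{-1})\ge2d-\sum_{j\in T}c_j$, and hence
\[
a^T\mathbf 1_T=\sum_{j\in T\setminus F}c_j\ge2d-g-\sum_{j\in F}c_j=r .
\]
On the other hand, $z_j=(1-\theta)u_j$ for $j\notin F$. Since $d>g$,
\[
a^Tz=rz_i+(1-\theta)\sum_{j\notin F}u_jc_j<\theta r+(1-\theta)r=r. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
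If $\rho=1$, then $\alpha=1$, and $\theta=1/2$ gives $y_j\le2z_j$. Otherwise put $s=\rho-1>0$, $\kappa=1/\rho$ and $t=1+\alpha$, and let $\theta$ be uniform on $[\kappa/t,1/t]$. We show that $\mathbb Ey_j\le tz_j$ for every $j$.

This is clear if $z_j>1/t$. If $\kappa/t\le z_j\le1/t$, then
\[
\mathbb Ey_j\le\kappa+(1-\kappa)\mathbb P(\theta<z_j)=tz_j .
\]
If $z_j<\kappa/t$, then
\[
\mathbb Ey_j\le\kappa z_j\,\mathbb E\frac1{1-\theta}=\frac{tz_j}{s}\ln\Big(1+\frac{1-\kappa}{\alpha}\Big)\le\frac{tz_j}{s}\ln\Big(1+\frac{se^s}{1+s}\Big)\le tz_j ,
\]
where we used $1/\alpha\le e^s$ and then $1+s\le e^s$.

So some $\theta$ in the interval has $|y|\le t|z|$. As a function of $\theta$, the total $|y|$ is right-continuous, and it is nondecreasing between consecutive values of the $z_j$. Its minimum over the interval is therefore attained at $\kappa/t$ or at one of the $z_j$. We try all these values.
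\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $J=\{j:0<y_j<1\}$ and $X=\sum_{j\in J}y_jI_j$. Let $P$ be the orthogonal projection onto the null space of $X$, on which every $I_j$ with $j\in J$ vanishes. For $U\subseteq J$ put $\Delta_U=P+M_U-X$. Then $\Delta_J\succ0$, and $\Delta_U\succ0$ implies $M_U\succeq X$.

Let $k=2+\lceil\sqrt{2m/p}\,\rceil\ge3$. Start from $U=J$ and write $\ell_j=\tr(\Delta_U^{-1}I_j)$. As long as possible, either remove a point $j\in U$ with $\ell_j<1/k$ or add a point $j\in J\setminus U$ with $\ell_j>1/(k-2)$.

By (\ref{eq:det}), $\Delta_U$ stays positive definite. After $t$ additions there have been at most $t+N$ removals. Since $\Delta_U\preceq\Delta_J$,
\[
1\ge\frac{\det\Delta_U}{\det\Delta_J}\ge\Big(1-\frac1k\Big)^{t+N}\Big(1+\frac1{k-2}\Big)^t\ge\Big(\frac23\Big)^N\Big(1+\frac1{k^2}\Big)^t .
\]
Thus $t\le k^2N$, and the procedure stops in polynomial time. At that point,
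\begin{align*}
p\ge\tr\{\Delta_U^{-1}(M_U-X)\}&=\sum_{j\in U}(1-y_j)\ell_j-\sum_{j\in J\setminus U}y_j\ell_j\\
&\ge\frac1k\sum_{j\in U}(1-y_j)-\frac1{k-2}\sum_{j\in J\setminus U}y_j .
\end{align*}
Rearranging gives $|U|\le\sum_{j\in J}y_j+kp+2m/(k-2)$. The set $S=U\cup\{j:y_j=1\}$ satisfies $M_S\succeq M(y)$ and
\[
|S|\le m+kp+\frac{2m}{k-2}\le m+2\sqrt{2mp}+3p. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the ellipsoid method in the following form \citep[Theorem~3.2.1]{GLS}. Suppose that a closed convex set lies in a known ball, and that a polynomial time routine, given a rational point, either halts the computation or separates the point from the set. Then, in time polynomial in the input length and $\log(1/\delta)$, either the routine halts the computation or one obtains an ellipsoid of volume less than $\delta$ that contains the set.

The inequalities of Lemma~\ref{lem:cut} have nonnegative coefficients, so they are valid on $\mathcal K_n$. If $T$ is acceptable and $|T|\le n$, then $\mathcal K_n$ contains the simplex $\{\mathbf 1_T+w:w\ge0,\ |w|\le1/4\}$, whose volume is $4^{-N}/N!$. The algorithm therefore cannot pass beyond $n=n^*$. It returns in polynomial time, with $n_0\le n^*$.

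When it returns, $M_S\succeq M(y)\succeq M(u)/\rho\succ0$. Consider a requirement $(B,g,i)$ with $i\notin S$. Either $i=0$ or $y_i<1$, and in both cases $z_i\le\theta$. Case (a) of Lemma~\ref{lem:cut} now gives $\tr(BM_S^{-1})\le\rho g$.

Finally, $|y|\le(1+\alpha)n_0+1/2\le2n_0+1/2$ by Lemma~\ref{lem:threshold}. Since $\sqrt{4n_0+1}\le2\sqrt{n_0}+1/4$, Lemma~\ref{lem:round} yields
\[
|S|\le(1+\alpha)n_0+\tfrac12+2\sqrt{p(4n_0+1)}+3p\le(1+\alpha)n_0+4\sqrt{n_0p}+4p. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}

We first describe two tools, which are also used for Theorem~\ref{thm:34}.

A \emph{Label Cover} instance consists of a bipartite graph $(U,V,E)$, finite alphabets $\Gamma$ and $\Sigma$, and a map $\pi_{uv}:\Gamma\to\Sigma$ for each edge. An assignment of symbols $\sigma_u\in\Gamma$ and $b_v\in\Sigma$ satisfies the edge $uv$ if $\pi_{uv}(\sigma_u)=b_v$. The \emph{value} is the largest fraction of edges that one assignment satisfies. The following smooth version is due to \citet{Khot}. It builds on \citet{ALMSS}, \citet{Raz} and the regular formulas of \citet{Feige}.

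\begin{proposition}\label{prop:lc}
For every $\delta>0$ there are alphabets $\Gamma,\Sigma$ for which it is NP-hard to distinguish value $1$ from value at most $\delta$, among instances with the following properties. All vertices on the same side have the same degree. For every $u\in U$ and $\sigma\ne\sigma'$ in $\Gamma$, we have $\pi_{uv}(\sigma)=\pi_{uv}(\sigma')$ for at most a fraction $\delta$ of the neighbors $v$ of $u$.
\end{proposition}

We may assume that $|U|=|V|=q$ and that all degrees equal a perfect square $D$. To arrange this, replace each $u$ by $|E||V|$ copies and each $v$ by $|E||U|$ copies, and join all copies of adjacent vertices using the same maps. The degrees become $|E|^2$, and the last property in the proposition is preserved. The value is unchanged, as one sees by choosing one copy of each vertex at random.

The second tool makes information matrices diagonal. Let $\bar p$ be the power of two with $p\le\bar p<2p$. Given $x\in\mathbb R^p$, multiply its coordinates by the first $p$ entries of each row of a Hadamard matrix of order $\bar p$. If $\bar p$ divides $m$, repeating these vectors gives $m$ points with information matrix $m\operatorname{diag}(x_1^2,\dots,x_p^2)$. We call them a \emph{balanced block} of size $m$ for $x$.

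\medskip
\emph{Constants.} Let $L=\lfloor1/\alpha\rfloor$ and $H_L=\sum_{l=1}^L1/l$. Then $H_L>\ln(1/\alpha)\ge\rho+1$, so there is a rational $h$ with $\rho<h<H_L-1$. Put
\[
\gamma=\frac12\Big(\frac1\rho-\frac1h\Big),\quad \tau=\frac{\alpha\gamma^2}{2L^2},\quad K=\frac L\tau,\quad \omega=\frac{\alpha\tau}{4L^2},\quad t=\Big\lceil\frac{2K}{\omega}\Big\rceil .
\]
These numbers depend only on $\alpha$ and $\rho$. Apply Proposition~\ref{prop:lc} with $\delta<\min\{t^{-2},\omega^2/(tK)\}$.

\emph{The data.} There is a coordinate $j=(v,l,\phi)$ for each $v\in V$, each $l\in\{1,\dots,L\}$ and each map $\phi:\Sigma\to\{1,\dots,l\}$. Choose a polynomially bounded integer $R\ge\max\{p^\nu,1/\gamma\}$ such that $(L!)^{|\Sigma|}$ divides $R$ and $hR$ is a multiple of $\bar p$. There are two kinds of points.
\begin{itemize}
\item \emph{Group} $j=(v,l,\phi)$ consists of $R/l^{|\Sigma|}$ copies of $e_j/R$, each with tolerance $1/(hR^3)$.
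\item \emph{Block} $(u,\sigma)\in U\times\Gamma$ is a balanced block of size $hR$. Its vector has entry $D^{-1/2}$ at each $(v,l,\phi)$ with $uv\in E$ and $\phi(\pi_{uv}(\sigma))=1$, and is zero elsewhere. These points have tolerance $pR^2$.
\end{itemize}
A group with $l=1$ has $R$ points. Acceptable subdata either contains all of them or has $(M_S)_{jj}\ge hR$ at their coordinate. No point contributes more than $1$ to a diagonal entry, so $n^*\ge R\ge p^\nu$.

\emph{Value one.} Given an assignment that satisfies every edge, select the blocks $(u,\sigma_u)$ and the groups $(v,l,\phi)$ with $\phi(b_v)\ne1$. The information matrix is diagonal. Its entry is $hR$ at every unselected group, and all its diagonal entries are at least $R^{-2}$. All tolerances are therefore met, and
\[
n^*\le qR(h+L-H_L)<qR(L-1).
\]
As $\alpha L\le1$, this gives $(1+\alpha)n^*\le qR(L-\alpha)$.

\emph{Small value.} It remains to show that if $S$ is $\rho$-acceptable and $|S|\le qR(L-\alpha)$, then the value exceeds $\delta$. Let $m_{u,\sigma}\in[0,1]$ be the selected fraction of block $(u,\sigma)$, and put
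\[
y_{v,b}=\frac1D\sum_{u:\,uv\in E}\ \sum_{\sigma:\,\pi_{uv}(\sigma)=b}m_{u,\sigma},\qquad y_v=\sum_by_{v,b}.
\]
Then $\sum_vy_v=\sum_{u,\sigma}m_{u,\sigma}\le qL$. If group $j=(v,l,\phi)$ is not fully selected, then $(M_S)_{jj}\ge hR/\rho$. The group itself contributes at most $1$ to this entry, so
\begin{equation}\label{eq:covered}
\sum_{b:\,\phi(b)=1}y_{v,b}\ge\frac1\rho-\frac1{hR}\ge\frac1h+\gamma .
\end{equation}

Let $n_v$ be the number of selected points in the groups belonging to $v$, and put $c_v=hy_v+n_v/R$. Then $\sum_vc_v=|S|/R\le q(L-\alpha)$. Define
\[
\Lambda_v=\{b:y_{v,b}\ge\tau\}\ \text{ if } y_v<L,\qquad \Lambda_v=\emptyset\ \text{ otherwise}.
\]
Note that $|\Lambda_v|\le K$.

We claim that $\Lambda_v=\emptyset$ implies $c_v\ge L-\alpha/2$. This is clear if $y_v\ge L$. Otherwise fix $l$ and choose $\phi$ uniformly at random. The left side of (\ref{eq:covered}) has mean $y_v/l$ and variance at most $\sum_by_{v,b}^2\le\tau L$. If $l>hy_v$, Chebyshev's inequality shows that (\ref{eq:covered}) holds with probability at most $\tau L/\gamma^2=\alpha/(2L)$. For each such $l$, at least $R(1-\alpha/(2L))$ group points are selected. There are at least $L-hy_v$ and at most $L$ such values of $l$, which proves the claim.

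Since the average of the $c_v$ is at most $L-\alpha$, at least $q\alpha/(2L)$ of the sets $\Lambda_v$ are nonempty. Let $f_{u,\sigma}$ be the fraction of neighbors $v$ of $u$ with $\pi_{uv}(\sigma)\in\Lambda_v$. Then
\[
\sum_{u,\sigma}m_{u,\sigma}f_{u,\sigma}=\sum_v\sum_{b\in\Lambda_v}y_{v,b}\ge\frac{q\alpha\tau}{2L}=2\omega qL .
\]
Call $(u,\sigma)$ \emph{good} if $f_{u,\sigma}\ge\omega$. The other pairs contribute at most $\omega qL$ to the sum, and each good pair contributes at most $1$. There are therefore at least $\omega q$ good pairs.

No $u$ has $t$ good symbols. Indeed, among $t$ symbols, the number that $\pi_{uv}$ maps into $\Lambda_v$ is at most $|\Lambda_v|$ plus the number of pairs with the same image. If all $t$ were good, averaging over the neighbors of $u$ would give $2K\le t\omega\le K+\delta t^2<K+1$, which contradicts $K\ge1$.

Thus at least $\omega q/t$ vertices $u$ have a good symbol. Assign such a symbol to each of them, and assign to $v$ a uniformly random element of $\Lambda_v$ whenever this set is nonempty. Complete the assignment arbitrarily. The expected fraction of satisfied edges is at least $\omega^2/(tK)>\delta$.

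The size and $\rho$-acceptability of a given set can be checked in polynomial time. An algorithm as in the theorem would therefore distinguish the two cases of Proposition~\ref{prop:lc}. \qed

\subsection{Proofs of Theorems~\ref{thm:exchange} and~\ref{thm:34}}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
A starting set is obtained by adding points that increase the rank, which takes at most $p$ points, and then adding arbitrary points. Write $\lambda=G(S)$ and $\mu=\mu(S)$. Since $\sum_{i\in S}d_i(S)=p$, we have $\mu\le p/n$.

If (\ref{eq:swap}) holds, then $\mu<1$. Removing a point cannot decrease any $d_j$. By (\ref{eq:det}), the exchange multiplies the determinant by at least $(1-\mu)(1+\lambda)>1+\eta\lambda$. Let $\Delta=\max_{|T|=n}\ln\det M_T-\ln\det M_S$. Concavity gives
\[
\Delta\le\max_{|T|=n}\tr\{M_S^{-1}(M_T-M_S)\}\le n\lambda ,
\]
so each exchange lowers $\Delta$ by at least $\frac12\min\{1,\eta\Delta/n\}$. All determinants are rationals of polynomial length. Hence $\Delta$ is polynomially bounded, and so is $\ln(1/\Delta)$ whenever $\Delta>0$. No exchange occurs when $\Delta=0$. This proves the bound on the running time. When the procedure stops,
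\begin{equation}\label{eq:stop}
\mu\ge(1-\eta-\mu)\lambda\ge(1-\eta-p/n)\lambda .
\end{equation}

Let $T\ne S$ have size $n$, with $M_T$ nonsingular. Change the parametrization so that $M_S$ is the identity and $M_T$ is diagonal. This does not affect any $d_i$. Let $a_j$, $b_j$ and $c_j$ be the diagonal entries of $M_{S\setminus T}$, $M_{T\setminus S}$ and $M_{S\cap T}$. They are nonnegative and $a_j+c_j=1$, so
\[
a_j-\frac{a_j}{b_j+c_j}=\frac{a_j(b_j-a_j)}{b_j+c_j}\le\frac{b_j^2}{4(b_j+c_j)}\le\frac{b_j}4 .
\]
Summing over $j$ gives
\[
\sum_{i\in S\setminus T}d_i(S)-\sum_{i\in S\setminus T}d_i(T)\le\frac14\sum_{i\in T\setminus S}d_i(S).
\]
The three sums have the same number of terms, so $\mu-G(T)\le\lambda/4$. Together with (\ref{eq:stop}), this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:34}]
Choose a rational $\gamma\in(0,1)$ with $3/2+\gamma/6\le(3/4+\epsilon)(2-2\gamma)$, and let $L=\lceil6/\gamma\rceil$. Apply Proposition~\ref{prop:lc} with $\delta<\gamma^3/32$, normalized as in Section~\ref{app:log}. Put $\eta=\gamma/\{8(|\Sigma|+1)\}$.

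\emph{The data.} The \emph{main} coordinates are the elements $j$ of $U$ and of $V\times\Sigma$. Each of them has $L$ auxiliary coordinates $(j,1),\dots,(j,L)$. Choose a polynomially bounded perfect square $R\ge\max\{p^\nu,L/\eta\}$ that is divisible by $L\bar p$. There are three kinds of points.
\begin{itemize}
\item For each auxiliary coordinate there is one \emph{anchor} $\sqrt R\,e_{(j,l)}$.
\item \emph{Group} $j$ consists of the vectors $e_j+e_{(j,l)}$, $l=1,\dots,L$. Each is repeated $2R/L$ times if $j\in U$, and $R/L$ times if $j\in V\times\Sigma$.
\item \emph{Block} $(u,\sigma)\in U\times\Gamma$ is a balanced block of size $2R$ for the vector
\[
e_u+D^{-1/2}\sum_{v:\,uv\in E}e_{(v,\pi_{uv}(\sigma))}.
\]
\end{itemize}
Set $n=q(|\Sigma|+1)(R+L)\ge p^\nu$ and $g=(2-2\gamma)/R$.

\emph{Value one implies (I).} Given an assignment that satisfies every edge, let $T$ consist of all anchors, the blocks $(u,\sigma_u)$ and the groups $(v,b)$ with $b\ne b_v$. Its size is
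\[
qL(|\Sigma|+1)+2qR+qR(|\Sigma|-1)=n .
\]
The matrix $M_T$ is a direct sum, with one summand for each main coordinate together with its auxiliary coordinates.

For $j\in U$ and for $j=(v,b_v)$, the summand is $\operatorname{diag}(2R,R,\dots,R)$. The points of these groups have variance $3/(2R)$. For the other main coordinates, the Schur complement gives
\[
(M_T^{-1})_{jj}=\Big(R-\frac{L(R/L)^2}{R+R/L}\Big)^{-1}=\frac{1+1/L}{R}.
\]
A point of an unselected block thus has variance at most $1/(2R)+(1+1/L)/R$. Hence
\[
G(T)\le(3/2+\gamma/6)/R\le(3/4+\epsilon)g .
\]

\emph{Value at most $\delta$ implies (II).} Suppose that $G(S)\le g$ and $|S|\le(1+\eta)n$. The choices of $\eta$ and $R$ give
\begin{equation}\label{eq:budget}
|S|/R\le q(|\Sigma|+1)(1+\eta)^2\le q(|\Sigma|+1+\gamma/2).
\end{equation}
For a main coordinate $j$, let $Ra_j$ be the number of selected points of group $j$, and let $Ry_j$ be the contribution of the selected block points to $(M_S)_{jj}$. In particular, $Ry_u$ is the number of selected points in the blocks belonging to $u$.

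Suppose that a copy of $x=e_j+e_{(j,l)}$ is unselected. At most $2R/L$ copies of $x$ are selected, so $x^TM_Sx\le R(a_j+y_j+1+6/L)$. Inequality (\ref{eq:tangent}) with $H=I/R$ yields
\[
2-2\gamma\ge R\,x^TM_S^{-1}x\ge4-(a_j+y_j+1+\gamma),
\]
that is,
\begin{equation}\label{eq:level}
a_j+y_j\ge1+\gamma .
\end{equation}
This also holds for a fully selected group $j\in U$, since then $a_j=2$.

Let $\Lambda_v=\{b:a_{(v,b)}<1\}$. Let $f_u$ be the maximum, over $\sigma\in\Gamma$, of the fraction of neighbors $v$ of $u$ with $\pi_{uv}(\sigma)\in\Lambda_v$. A block point belonging to $u$ contributes a total of at most $f_u$ to the diagonal entries indexed by the pairs $(v,b)$ with $b\in\Lambda_v$. Applying (\ref{eq:level}) to these pairs, we find
\[
\sum_{v,b}a_{(v,b)}\ge q|\Sigma|+\gamma\sum_v|\Lambda_v|-\sum_uf_uy_u .
\]
Now add $\sum_u(a_u+y_u)$ to both sides and apply (\ref{eq:level}) to each $u\in U$. This gives
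\[
|S|/R\ge q|\Sigma|+\gamma\sum_v|\Lambda_v|+(1+\gamma)\sum_u(1-f_u).
\]
Both sums are nonnegative. Comparison with (\ref{eq:budget}) therefore shows that
\[
\frac1q\sum_v|\Lambda_v|\le\frac2\gamma\qquad\text{and}\qquad\frac1q\sum_uf_u\ge\frac{\gamma}{2(1+\gamma)}\ge\frac\gamma4 .
\]

Assign to $u$ a symbol $\sigma_u$ that attains $f_u$. Assign to $v$ a uniformly random element of $\Lambda_v$, or any symbol if this set is empty. For a uniformly random edge $uv$, let $\chi$ be the indicator of $\pi_{uv}(\sigma_u)\in\Lambda_v$. With the convention $0/0=0$, the Cauchy--Schwarz inequality shows that the expected fraction of satisfied edges is at least
\[
\mathbb E\frac{\chi}{|\Lambda_v|}\ge\frac{(\mathbb E\chi)^2}{\mathbb E|\Lambda_v|}\ge\frac{\gamma^3}{32}>\delta .
\]
This contradicts the assumption on the value, so (II) holds.

Finally, a method with efficiency $3/4+\epsilon$ would return a set of size $n$ with $G(S)\le g$ in case (I), and no such set exists in case (II). It would therefore distinguish the two cases.
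\end{proof}

\end{document}
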